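\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbf R}

\begin{document}

\title{The Price of Tuning Parameter Selection in High-Dimensional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A penalized likelihood method is run with many tuning parameters, and its theory typically promises only that one of the resulting models is the true one. We study how much is lost by having to find that model. The setting is a canonical generalized linear model with known dispersion, response variances bounded above and below, and a fixed design with sparse eigenvalues bounded above and below. For every procedure that returns at most $L$ candidates, we show that some randomized tuning rule selects the true model with the same probability with which that model is a candidate, up to an error of order
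$n^{-1}+\log(nL)\sqrt{\log(s+1)}/(\sqrt n\beta_{\min})$.
Here $s\le K$ is the true model size and $\beta_{\min}$ is the smallest nonzero absolute coefficient. For Gaussian responses the dimensionality $p$ plays no role. For other responses there is one more term, which vanishes for bounded covariates and polynomial $L$ when $K^3\log(np)\log^2n=o(n)$. In these settings, a path of polynomial length that contains the true model with probability tending to one can be tuned consistently once $n\beta_{\min}^2/\log^3n\to\infty$. We show that the order $\log^3n$ cannot be lowered, and we construct designs and procedures for which the leading error term is attained. The rule is obtained from a minimax argument and is not claimed to be computationally efficient.
\end{abstract}

\section{Introduction}

Regression problems in genomics, finance and imaging often involve far more covariates than observations. Penalized likelihood methods such as the Lasso \citep{Tib96}, SCAD \citep{FL01} and MCP \citep{Zha10} deal with them by producing a sparse model for each value of a tuning parameter. Under suitable conditions, one of these models is the true one with high probability \citep{ZY06,FL11}. The tuning parameter that yields it is unknown. The analyst is therefore left with a list of candidates and has to choose among them.

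The usual device is an information criterion,
\begin{equation}\label{e:gic}
\text{deviance of the fit}+a_n\times\text{number of selected covariates}.
\end{equation}
BIC-type choices of $a_n$ were justified by \cite{WLT07} for fixed dimensionality $p$ and by \cite{WLL09} for diverging $p$. Larger $p$ was treated by \cite{CC08} and \cite{KKC12}. \cite{FT13} considered generalized linear models in which $\log p$ grows as a power of the sample size $n$. They separated two questions: whether some tuning parameter yields the true model, and whether it can be identified. They assumed the first and proved the second for the generalized information criterion (GIC) \eqref{e:gic}, recommending $a_n=(\log\log n)\log p$.

Identification costs additional assumptions in their theorem. In particular, the smallest signal must satisfy $n\beta_{\min}^2\gg K\sqrt{n\log p}$, where $K$ bounds the model size. \cite{WKL13} also single out identification as a separate obstacle, and their high-dimensional BIC for least squares needs an identifiability condition of its own. Other proposals use selection stability \citep{SWF13}, pivotal calibration \citep{SCG26} or descriptive complexity \citep{ZLY26}. Closest in aim to the present work, \cite{CLW16} tune the Lasso so as to match an oracle sup-norm bound within a factor of three. Data splitting \citep{WR09} can be applied to any method, but it runs the method on a smaller sample, where the guarantee for the full sample need not hold.

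These results leave the basic question open. \emph{If a path contains the true model, is anything more needed to find it?} There are reasons to expect so. The candidates are computed from the same data that must judge them, and they are the survivors of a search over about $p^K$ models. A false candidate can thus reduce the deviance by about $2\log p$ for each spurious covariate. Moreover, a general answer cannot use the form of the penalty or the optimality conditions of an algorithm.

We answer this question for arbitrary procedures, in canonical generalized linear models with known dispersion and with variance and sparse eigenvalue bounds of the kind used by \cite{FT13}. Our main result, Theorem \ref{T:main}, is an oracle inequality with leading constant one. For any procedure with at most $L$ candidates, there is a randomized tuning rule such that, for every true parameter with $s\le K$ nonzero entries,
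\[
P(\text{true model is selected})\ge P(\text{true model is a candidate})
-C\Big\{\frac{\log(nL)\sqrt{\log(s+1)}}{\sqrt n\,\beta_{\min}}+\frac1n+r_n\Big\}.
\]
The remainder $r_n$ is zero for Gaussian responses. For other responses, such as binary or Poisson ones, it tends to zero when the covariates are bounded, $L$ is polynomial in $n$, and $K^3\log(np)\log^2n=o(n)$. In that case tuning costs nothing asymptotically once $n\beta_{\min}^2\gg\log^3n$. Theorem \ref{T:lower} shows that this order is the best possible for arbitrary procedures. It also shows that the leading term is attained over a range of $s$, $L$ and $\beta_{\min}$. No deterministic choice of $a_n$ in \eqref{e:gic} has the same guarantee (Proposition \ref{P:gic}). Theorem \ref{T:main} describes what is statistically possible; it does not supply a fast algorithm.

The proof rests on a fact about Bayesian variable selection, Theorem \ref{T:post}. Under the same conditions and for every prior on sufficiently strong signals, the models ranked second to $L$th have almost no posterior probability in total. There is an analogue in coding theory. \cite{PSW24}, building on \cite{TZ00}, show that a list-decodable linear code with large minimum distance can be uniquely decoded on a symmetric channel with slightly less noise. Here the noise level is unchanged, each model carries unknown real coefficients, and there is no symmetry. Our main tool is an anti-concentration inequality in the tradition of \cite{Naz03} and \cite{CCK15}; see also \cite{BFS24} for differences of Gaussian maxima. We prove it by integration by parts, which extends to discrete responses.

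The paper is arranged as follows. Section \ref{S:set} defines the regret of a tuning rule. Section \ref{S:proxy} studies a Bayesian proxy for the regret, and Section \ref{S:main} gives the main result and the lower bounds. Section \ref{S:ex} contains examples. The technical conditions and two intermediate results are in Section \ref{S:cond}, and the proofs are in the Appendix.

\section{Generalized Linear Regression and the Regret of Tuning}\label{S:set}

Let $X=(x_{ij})$ be a fixed $n\times p$ design with rows $x_i^T$ and with columns of length $\sqrt n$, where $n\ge4$. The responses $Y=(Y_1,\dots,Y_n)^T$ are independent. With respect to a known measure, $Y_i$ has density
\begin{equation}\label{e:glm}
f_{\theta_i}(y)=\exp\{y\theta_i-b(\theta_i)\},\qquad \theta_i=x_i^T\beta .
\end{equation}
Given an interval $\Theta$ and an integer $K\ge1$, the parameter space is
\[
\cB=\{\beta\in\R^p:\ |\supp(\beta)|\le K,\ x_i^T\beta\in\Theta\text{ for all }i\}.
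\]
For the true parameter $\beta$ we write $\alpha_0=\supp(\beta)$, $s=|\alpha_0|$ and
\[
d(\beta)=\sqrt n\,\beta_{\min}=\sqrt n\min_{j\in\alpha_0}|\beta_j|,\qquad d(0)=\infty .
\]
We use two conditions, stated in full in Section \ref{S:cond}. Condition \ref{C1} bounds the variance function $b''$ above and below near $\Theta$. Condition \ref{C2} bounds the eigenvalues of $n^{-1}X_\alpha^TX_\alpha$ above and below for $|\alpha|\le2K$.

A \emph{procedure} $\cA$ is a measurable map from the data to a nonempty collection of at most $L$ models, that is, subsets of $\{1,\dots,p\}$. It may use auxiliary randomization. The main example is the collection of supports of
\[
\widehat\beta^\lambda=\arg\max_\beta\Big[\sum_{i=1}^n\{Y_ix_i^T\beta-b(x_i^T\beta)\}-n\sum_{j=1}^pp_\lambda(|\beta_j|)\Big]
\]
over a grid of $L$ values of $\lambda$. The grid may depend on the data, and the maximizer may be replaced by whatever an algorithm returns. One may also pool several penalties or starting values. We assume nothing about $\cA$ except its size.

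A \emph{tuning rule} is a possibly randomized choice $\widehat\alpha\in\cA$. Its \emph{regret} is
\begin{equation}\label{e:reg}
\Reg(\widehat\alpha,\beta)=P_\beta(\alpha_0\in\cA)-P_\beta(\widehat\alpha=\alpha_0).
\end{equation}
The first term is the success probability of an oracle who knows $\alpha_0$ and tunes after seeing the data. It is at least that of the best deterministic tuning parameter on the grid.

Our bounds involve a number $\eta\in[1/n,1/4]$, which may be chosen freely, and the quantity
\begin{equation}\label{e:eps}
\varepsilon_n(\beta)=\eta+\frac{\log(L/\eta)\sqrt{\log(s+1)}}{d(\beta)}+r_n .
\end{equation}
Here $r_n=0$ if the responses are Gaussian, and otherwise
\begin{equation}\label{e:rn}
r_n=\max_{i,j}|x_{ij}|\,\log(nL)\sqrt{K^3\log(npL)/n}.
\end{equation}

It is hard to study \eqref{e:reg} directly, because $\cA$ is arbitrary. We therefore first study its average under a prior, from which $\cA$ can be eliminated.

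\section{Properties of a Bayesian Proxy}\label{S:proxy}

\subsection{Reduction to Posterior Probabilities}

Let $\pi$ be a prior on $\cB$, and let $w_\alpha=w_\alpha(Y)$ be the posterior probability that $\alpha_0=\alpha$. Arrange these probabilities as $w_{(1)}\ge w_{(2)}\ge\cdots$, padding with zeros. Let $\widehat\alpha_\pi$ be a candidate with the largest $w_\alpha$. This rule minimizes a criterion like \eqref{e:gic}, in which the likelihood is integrated and the complexity penalty is $-2\log\pi(\alpha_0=\alpha)$.

The $l$th largest posterior probability among the candidates is at most $w_{(l)}$. Hence
\begin{equation}\label{e:proxy}
\int\Reg(\widehat\alpha_\pi,\beta)\,\pi(d\beta)
=E\Big(\sum_{\alpha\in\cA}w_\alpha-\max_{\alpha\in\cA}w_\alpha\Big)\le E\sum_{l=2}^Lw_{(l)},
\end{equation}
where $Y$ has its marginal distribution under $\pi$. The right side is our proxy for the regret.

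\subsection{Competing Models: The Main Difficulty}

The proxy is small if one model has nearly all of the posterior probability. It is also small if the posterior is spread very thinly. What must be excluded is the intermediate case, in which a few models share an appreciable part of it.

\begin{theorem}\label{T:post}
Under Conditions \ref{C1} and \ref{C2}, there is a constant $C$, depending only on the constants in those conditions, such that for every $L\ge1$, every $\eta\in[1/n,1/4]$ and every prior $\pi$ on $\cB$,
\[
E\sum_{l=2}^Lw_{(l)}\le C\int\min\{1,\varepsilon_n(\beta)\}\,\pi(d\beta).
\]
\end{theorem}

Theorem \ref{T:post} does not assert posterior consistency. It applies equally when the signals are far too weak to be located among the $p$ covariates.

The reason for the theorem is as follows. Take two parameters with different supports. For at least one of them, its log odds against the other change at a rate of order $d(\beta)$ when the data move along one of its own $s$ coefficients. If that parameter is the true one, the noise in these $s$ directions makes a near tie unlikely. This remains so when all such rivals are aggregated, however many there are. Only $s$ directions are involved, which is why $\log s$ appears in the leading term of \eqref{e:eps} and $\log p$ does not.

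\section{Tuning Parameter Selection with Minimal Regret}\label{S:main}

Theorem \ref{T:post} holds for every prior. A minimax argument therefore turns it into a guarantee at every parameter.

\begin{theorem}\label{T:main}
Assume Conditions \ref{C1} and \ref{C2}, and let $\eta\in[1/n,1/4]$. For every procedure $\cA$ with at most $L$ candidates there is a randomized tuning rule $\widehat\alpha\in\cA$ such that
\[
P_\beta(\widehat\alpha=\alpha_0)\ge P_\beta(\alpha_0\in\cA)-C\varepsilon_n(\beta)\qquad\text{for all }\beta\in\cB,
\]
where $C$ is the constant of Theorem \ref{T:post}.
\end{theorem}

The rule depends on $\cA$, $X$, $\cB$, $\eta$ and the family \eqref{e:glm}. It does not use $s$ or $\beta_{\min}$. Taking $\eta=1/n$, and noting that Condition \ref{C2} forces $s\le n$, we obtain the following.

\begin{corollary}\label{Cor:cons}
Assume Conditions \ref{C1} and \ref{C2} with fixed constants, $\log L=O(\log n)$ and $r_n\to0$. There are tuning rules such that, for every sequence $\beta\in\cB$ with $n\beta_{\min}^2/\log^3n\to\infty$,
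\[
P_\beta(\widehat\alpha=\alpha_0)=P_\beta(\alpha_0\in\cA)-o(1).
\]
In particular, along such a sequence the rules are selection consistent whenever $P_\beta(\alpha_0\in\cA)\to1$.
\end{corollary}

Condition 4 of \cite{FT13} postulates a tuning parameter $\lambda_0$ that yields the true model, and it requires $\sqrt n\beta_{\min}$ to grow as a positive power of $n$. Suppose that $\lambda_0$ is on the grid, or that the whole path is used and visits polynomially many models. In the setting of Corollary \ref{Cor:cons}, that condition alone then suffices for a consistent rule to exist. No further assumption is needed on the Kullback--Leibler separation or on the derivative of the penalty.

For non-Gaussian responses with bounded covariates, polynomial $L$ and $\log p=n^\zeta$, $0<\zeta<1$, the requirement $r_n\to0$ reads $K=o\{n^{(1-\zeta)/3}(\log n)^{-2/3}\}$. The corresponding result of \cite{FT13} needs at least $K=O(n^{(1-\zeta)/6})$.

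The next theorem shows that neither the leading term of \eqref{e:eps} nor the order $\log^3n$ can be improved. It covers all estimators of the support, including those that leave the list of candidates.

\begin{theorem}\label{T:lower}
Fix a family \eqref{e:glm} that satisfies Condition \ref{C1} with $0$ in the interior of $\Theta$. There are constants $c,c_*>0$ for which the following hold for all large $n$.
\begin{itemize}
\item[a)] Let $s\to\infty$, $d\ge1$ and $L$ be sequences with
\[
sd\le n^{1/10},\qquad L\ge(sd)^{12},\qquad z_n:=\frac{\log L\,\sqrt{\log s}}{d}\le c_* .
\]
There are a design satisfying Condition \ref{C2} with $K=s$, $c_1=1/2$ and $r_n=o(1/d)$, and a procedure with at most $L$ candidates, such that every estimator $\widehat\alpha$ has $\Reg(\widehat\alpha,\beta)\ge cz_n$ at some $\beta\in\cB$ with $s$ nonzero entries and $d(\beta)=d$.

\item[b)] Let $d_n^2=o(\log^3n)$. There are integers $K$, designs satisfying Condition \ref{C2} with $c_1=1/2$ and $r_n\to0$, procedures with $L=n$, and sets $\cB_n\subset\{\beta\in\cB:d(\beta)\ge d_n\}$, such that
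\[
\inf_{\beta\in\cB_n}P_\beta(\alpha_0\in\cA)\to1
\qquad\text{but}\qquad
\sup_{\widehat\alpha}\inf_{\beta\in\cB_n}P_\beta(\widehat\alpha=\alpha_0)\le1-c .
\]
\end{itemize}
\end{theorem}

In the setting of part a), Theorem \ref{T:main} with $\eta=1/d$ gives regret $O(z_n)$. The two bounds thus agree up to constants, and the rate is the same for Gaussian, binary and Poisson responses. The procedures in Theorem \ref{T:lower} are built for the purpose, so a particular method may be easier to tune. We do not know whether the remainder $r_n$ is necessary.

\section{Examples}\label{S:ex}

\subsection{Best Subset Regression}

The guarantee of Theorem \ref{T:main} cannot be obtained by choosing $a_n$ in \eqref{e:gic} more carefully. Take Gaussian responses with unit variance, $p=n$ and $K=2$. With $e_j$ the coordinate vectors, let the columns of $X/\sqrt n$ be $e_1$, $e_2$ and $(e_1+e_j)/\sqrt2$ for $3\le j\le n$. Let $\cA$ consist of the best subsets of sizes $0$, $1$ and $2$, fitted by least squares. Consider
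\[
\sqrt n\,\beta^{(1)}=(\log n)\,e_1,\qquad \sqrt n\,\beta^{(2)}=\sqrt{1.5\log n}\;e_2 .
\]

\begin{proposition}\label{P:gic}
In this example, the rule of Theorem \ref{T:main} with $\eta=1/\log n$ is consistent at both $\beta^{(1)}$ and $\beta^{(2)}$. For every deterministic sequence $a_n$, the smaller of the two probabilities that the minimizer of \eqref{e:gic} over $\cA$ is correct tends to zero.
\end{proposition}

\subsection{Unknown Sparsity and Confidence Sets of Models}

Suppose that for each $s=0,\dots,K$ we have a selector designed for known sparsity $s$. Their outputs form a procedure with $L=K+1$. By Theorem \ref{T:main}, under Conditions \ref{C1} and \ref{C2} one selector does as well as all of them, up to $C\varepsilon_n(\beta)$. So when $\varepsilon_n(\beta)$ is small, knowing $s$ hardly raises the probability of exact recovery. Adaptation to $s$ has previously been obtained by explicit constructions in special models, such as the Gaussian sequence model \citep{BNST18}.

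A procedure can also be viewed as a confidence set of models \citep{FY15}. Theorem \ref{T:main} then says that a set which covers noticeably better than a single model must be very large.

\begin{corollary}\label{Cor:conf}
Assume Gaussian responses and Conditions \ref{C1} and \ref{C2}. Let $\cB'\subset\{\beta\in\cB:d(\beta)\ge d\}$ and $P^*=\sup_{\widehat\alpha}\inf_{\beta\in\cB'}P_\beta(\widehat\alpha=\alpha_0)$. If a confidence set of at most $L$ models has coverage at least $P^*+t$ on $\cB'$, where $t\ge2C/n$, then
\[
L\ge n^{-1}\exp\Big\{\frac{td}{2C\sqrt{\log(K+1)}}\Big\}.
\]
\end{corollary}

Indeed, Theorem \ref{T:main} with $\eta=1/n$ gives $t\le C/n+C\log(nL)\sqrt{\log(K+1)}/d$.

\section{Technical Conditions and Intermediate Results}\label{S:cond}

\begin{condition}\label{C1}
For some $c_0\in(0,1]$, every $\theta$ within distance $c_0$ of $\Theta$ is an interior point of the natural parameter space and satisfies $c_0\le b''(\theta)\le1/c_0$.
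\end{condition}

\begin{condition}\label{C2}
For some $c_1\in(0,1]$, the eigenvalues of $n^{-1}X_\alpha^TX_\alpha$ lie in $[c_1,1/c_1]$ whenever $|\alpha|\le2K$.
\end{condition}

Condition \ref{C1} holds with $\Theta=\R$ for the Gaussian model. It holds with any bounded $\Theta$ for logistic and Poisson regression. It restricts the true linear predictors only, and not the fitted ones. Condition \ref{C2} is the design condition of \cite{FT13}, with $2K$ in place of $K$.

Write $W=Y-E_\beta Y$ and $H=\mathrm{diag}(h_1,\dots,h_n)$, where $h_i=b''(\theta_i)$. Condition \ref{C1} gives
\begin{equation}\label{e:mgf}
Ee^{tW_i}=e^{b(\theta_i+t)-b(\theta_i)-tb'(\theta_i)}\le e^{t^2/(2c_0)},\qquad|t|\le c_0 .
\end{equation}
For Gaussian responses this holds for all $t$. By \eqref{e:mgf}, the third central moment $b'''$ is bounded on $\Theta$ by a constant depending only on $c_0$.

From now on we put $U=X/\sqrt n$ and $\gamma=\sqrt n\beta$, and we index parameters by $\gamma$. Thus $X\beta=U\gamma$, and $d(\gamma)$ is the smallest nonzero $|\gamma_j|$. For a model $\alpha$, let $u_{\alpha,j}$, $j\in\alpha$, be the columns of $U_\alpha(U_\alpha^TU_\alpha)^{-1}$. Define
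\[
\|\Delta\|_\alpha=\max_{j\in\alpha}|u_{\alpha,j}^T\Delta|,\qquad\Delta\in\R^n,
\]
with $\|\Delta\|_\emptyset=0$. This is the largest absolute coefficient in the regression of $\Delta$ on $U_\alpha$. With $c_2=c_1^3/3$, the set of \emph{rivals} of $\gamma$ is
\begin{equation}\label{e:rival}
\cE(\gamma)=\Big\{\gamma':\ \|U(\gamma'-\gamma)\|_{\supp(\gamma)}\ge c_2\max\big(d(\gamma),\,K^{-1/2}\|\gamma'-\gamma\|_2\big)\Big\}.
\end{equation}
In particular, $\cE(0)$ is empty. The first intermediate result is deterministic.

\begin{proposition}\label{P:geom}
Assume Condition \ref{C2}. If $\gamma$ and $\gamma'$ have different supports, each of size at most $K$, then $\gamma'\in\cE(\gamma)$ or $\gamma\in\cE(\gamma')$.
\end{proposition}

The second bounds the probability of a near tie between two mixtures of likelihoods. The bound does not depend on the number of mixture components or on their weights.

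\begin{proposition}\label{P:anti}
Assume Condition \ref{C1}. Let $u_1,\dots,u_s\in\R^n$, $\|\Delta\|_*=\max_j|u_j^T\Delta|$ and $\kappa>0$. Let $\cE,\cN\subset\R^n$ be nonempty finite sets with $\|\Delta\|_*\ge\kappa$ on $\cE$ and $\|\Delta\|_*\le\kappa/2$ on $\cN$. For arbitrary positive weights $a_\Delta$, put
\[
\Lambda(w)=\log\sum_{\Delta\in\cE}a_\Delta e^{\Delta^Tw}-\log\sum_{\Delta\in\cN}a_\Delta e^{\Delta^Tw}.
\]
Then, for every $T\ge1$,
\[
P\{|\Lambda(W)|\le T\}\le\frac{20T}{\kappa}\big(E\|H^{-1}W\|_*+\varrho\big)
\]
in either of the following cases: a) the responses are Gaussian and $\varrho=0$; b) $\|u_j\|_\infty\le\tau$ for all $j$, $\|\Delta\|_\infty\le c_0/4$ and $\|\Delta\|_2\le R$ on $\cE\cup\cN$, and $\varrho=C\tau R^2$ with $C$ depending only on $c_0$.
\end{proposition}

\section{Appendix}

The constants $c$ and $C$ may change from line to line. They depend only on $c_0$ and $c_1$, except in the proof of Theorem \ref{T:lower}, where they may depend on the family. Put
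\[
\xi=\max_{i,j}|x_{ij}|/\sqrt n,\qquad\ell=\log(npL),\qquad G=\log(L/\eta),\qquad\omega=\eta/L .
\]
For non-Gaussian responses $r_n=\xi K^{3/2}\ell^{1/2}\log(nL)$, and Theorem \ref{T:post} is trivial unless $r_n$ is below a small constant. \emph{We assume that it is, both in the lemmas and in the proof of Theorem \ref{T:post}.} We write $\mu_\gamma$ and $H_\gamma$ for the mean and covariance of $Y$ under $\gamma$.

\subsection{Lemmas}

\begin{lemma}\label{L:tail}
Let $C_0=c_0^{-1}c_1^{-3/2}$, and let $a_1,\dots,a_k\in\R^n$ satisfy $\|a_j\|_2\le C_0$ and $\|a_j\|_\infty\le C_0\xi\sqrt K$. Put $Z=\max_j|a_j^TW|$. If $\log(2k)\le x\le4\ell$, then $P(Z>C\sqrt x)\le e^{-x}$ and $EZ\le C\sqrt x$.
\end{lemma}

\begin{proof}
In the non-Gaussian case $\sqrt x\|a_j\|_\infty\le2C_0r_n\le c_0$. So in both cases \eqref{e:mgf} gives $Ee^{\sqrt xZ}\le2k\exp\{C_0^2x/(2c_0)\}\le e^{Cx}$. Apply Markov's inequality for the first claim and Jensen's inequality for the second.
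\end{proof}

By Conditions \ref{C1} and \ref{C2}, the norm bounds in Lemma \ref{L:tail} hold for the columns of $U$, for the columns of $U_\alpha(U_\alpha^TH_\gamma U_\alpha)^{-1}$, and for the vectors $H_\gamma^{-1}u_{\alpha,j}$, whenever $|\alpha|\le K$.

The next lemma localizes the posterior. It uses the standard fact that a posterior draw has the same joint law with the data as the true parameter.

\begin{lemma}\label{L:loc}
Let $\gamma$ be drawn from a finitely supported prior, and let $\Pi$ be the posterior given $Y$. For a large constant $C\ge1$, put $B_s=C\sqrt{\log\{(s+1)/\eta\}}$, $R_*=C\sqrt{K\ell}$ and
\[
\cN(\gamma)=\{\gamma':\supp(\gamma')=\supp(\gamma),\ \|\gamma'-\gamma\|_\infty\le B_s\}.
\]
Then
\[
P\{\Pi(\cN(\gamma))<w_{\alpha_0}/2\}\le4\eta,\qquad
P\{\Pi(\gamma':\|\gamma'-\gamma\|_2>R_*)>\eta\omega/2\}\le4\eta .
\]
\end{lemma}

\begin{proof}
For a parameter $\gamma$ with support $\alpha$, put $z_\gamma=U_\alpha^T(Y-\mu_\gamma)$ and $A_\gamma=U_\alpha^TH_\gamma U_\alpha$. Call $\gamma$ regular if $\|z_\gamma\|_\infty$ and $\|A_\gamma^{-1}z_\gamma\|_\infty$ are at most $B_s/3$. The zero vector counts as regular. By Lemma \ref{L:tail} with $k=2s$ and $x=\log\{(s+1)/\eta\}$, the true parameter is regular with probability at least $1-\eta$.

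Given $(Y,\alpha_0)$, draw $\gamma'$ from $\Pi$ conditioned on the support $\alpha_0$, independently of $\gamma$. Then $(\gamma',Y)$ has the law of $(\gamma,Y)$, so both parameters are regular with probability at least $1-2\eta$. Suppose that they are, and let $\delta$ be $\gamma'-\gamma$ restricted to $\alpha_0$. By the mean value theorem,
\[
z_\gamma-z_{\gamma'}=\bar A\delta,\qquad\bar A=U_{\alpha_0}^T\bar HU_{\alpha_0},
\]
where $\bar H$ is diagonal and its entries are values of $b''$ between the two linear predictors. The eigenvalues of $\bar A$, $A_\gamma$ and $A_{\gamma'}$ are at least $c_0c_1$. Hence $\|\delta\|_2\le C\sqrt sB_s$ and $\|U_{\alpha_0}\delta\|_\infty\le C\xi sB_s$. Since $b'''$ is bounded on $\Theta$, the matrix $\bar A^{-1}$ is within $C\xi sB_s$ of both $A_\gamma^{-1}$ and $A_{\gamma'}^{-1}$ in operator norm. Therefore
\[
\|\delta\|_\infty=\|\bar A^{-1}z_\gamma-\bar A^{-1}z_{\gamma'}\|_\infty\le2B_s/3+C\xi s^{3/2}B_s^2\le B_s ,
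\]
because $\xi s^{3/2}B_s\le Cr_n$. For Gaussian responses the three matrices coincide and the second term is absent. We have shown that $E\{1-\Pi(\cN(\gamma))/w_{\alpha_0}\}\le2\eta$. Markov's inequality gives the first claim.

Now draw $\gamma'$ from $\Pi$ itself. Apply Lemma \ref{L:tail} with $k=p$ and $x=3\ell$, noting that $e^{-3\ell}\le\eta^2\omega$. With probability at least $1-2\eta^2\omega$, both $\|U^T(Y-\mu_\gamma)\|_\infty$ and $\|U^T(Y-\mu_{\gamma'})\|_\infty$ are at most $C\sqrt\ell$. In that case
\[
c_0c_1\|\gamma'-\gamma\|_2^2\le(\gamma'-\gamma)^TU^T(\mu_{\gamma'}-\mu_\gamma)\le C\sqrt{K\ell}\,\|\gamma'-\gamma\|_2 ,
\]
so $\|\gamma'-\gamma\|_2\le R_*$. Markov's inequality gives the second claim.
\end{proof}

\subsection{Proof of Proposition \ref{P:gic}}

\begin{proof}
Sets of at most four columns have finitely many possible Gram matrices, all nonsingular. So Condition \ref{C2} holds with a fixed $c_1$. The best single covariate maximizes $(U_j^TY)^2$, where $U_j$ is the $j$th column of $U$. Recall that $\max_{j\ge3}W_j^2=\{2+o_p(1)\}\log n$.

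Under $\beta^{(1)}$, the score $(U_j^TY)^2$ is $\{1+o_p(1)\}\log^2n$ for $j=1$, and it is at most $\{1/2+o_p(1)\}\log^2n$ for all other $j$. Under $\beta^{(2)}$, it is $\{1.5+o_p(1)\}\log n$ for $j=2$, and it is at most $\{1+o_p(1)\}\log n$ for all other $j$. In both cases $P(\alpha_0\in\cA)\to1$. With $L=3$ and $\eta=1/\log n$ we have $\varepsilon_n\to0$ at both parameters, which proves the first claim.

Under $\beta^{(1)}$, the best pair lowers the deviance of the true model by at least $\max_{j\ge3}W_j^2$. If $a_n\le1.75\log n$, the criterion prefers that pair with probability tending to one. Under $\beta^{(2)}$, the true model lowers the deviance of the empty model by $\{1.5+o_p(1)\}\log n$. If $a_n>1.75\log n$, the criterion prefers the empty model with probability tending to one.
\end{proof}

\subsection{Proof of Proposition \ref{P:geom}}

\begin{proof}
Let $\alpha$ and $\alpha'$ be the supports. Put $J=\alpha\setminus\alpha'$, $J'=\alpha'\setminus\alpha$, $\delta=\gamma'-\gamma$ and $\Delta=U\delta$. Let $R_0=\|\delta_{J\cup J'}\|_2$, which is positive. Write $P_\alpha$ for the projection onto the span of $U_\alpha$, and let $Q=I_n-P_{\alpha\cap\alpha'}$.

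We have $P_\alpha\Delta=\sum_{j\in\alpha}(u_{\alpha,j}^T\Delta)U_j$, and $Q$ annihilates the terms with $j\notin J$. Thus
\begin{equation}\label{e:proj}
\|P_\alpha\Delta\|_2\le(K/c_1)^{1/2}\|\Delta\|_\alpha,\qquad
\|QP_\alpha\Delta\|_2\le(|J|/c_1)^{1/2}\|\Delta\|_\alpha ,
\end{equation}
and likewise for $\alpha'$. Next, $Q\Delta=QU_J\delta_J+QU_{J'}\delta_{J'}$. This vector is a combination of the columns in $\alpha\cup\alpha'$ whose coefficients on $J\cup J'$ are those of $\delta$. Condition \ref{C2} therefore gives $c_1R_0^2\le\|Q\Delta\|_2^2\le R_0^2/c_1$.

The two summands of $Q\Delta$ lie in the ranges of the orthogonal projections $QP_\alpha$ and $QP_{\alpha'}$, respectively. Each has length at most $c_1^{-1/2}R_0$. By \eqref{e:proj},
\[
c_1R_0^2\le\Delta^TQU_J\delta_J+\Delta^TQU_{J'}\delta_{J'}
\le c_1^{-1}R_0\big(|J|^{1/2}\|\Delta\|_\alpha+|J'|^{1/2}\|\Delta\|_{\alpha'}\big).
\]
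After exchanging $\gamma$ and $\gamma'$ if necessary, we have $|J|^{1/2}\|\Delta\|_\alpha\ge c_1^2R_0/2$. Then $J$ is nonempty, and $R_0\ge|J|^{1/2}d(\gamma)$ gives $\|\Delta\|_\alpha\ge c_1^2d(\gamma)/2$. We also have $R_0\le2c_1^{-2}\sqrt K\|\Delta\|_\alpha$, so
\[
\|\delta\|_2\le c_1^{-1/2}\|\Delta\|_2\le c_1^{-1/2}\big(\|P_\alpha\Delta\|_2+\|Q\Delta\|_2\big)\le3c_1^{-3}\sqrt K\|\Delta\|_\alpha .
\]
Hence $\gamma'\in\cE(\gamma)$.
\end{proof}

\subsection{Proof of Proposition \ref{P:anti}}

\begin{proof}
We construct a bounded vector field whose divergence is nonnegative everywhere and is large where $|\Lambda|\le T$.

Let $\langle\cdot\rangle_\cE$ denote the average over $\Delta\in\cE$ with weights proportional to $a_\Delta e^{\Delta^Tw}$, and define $\langle\cdot\rangle_\cN$ in the same way. For each $\Delta\in\cE$ choose $v(\Delta)\in\{\pm u_1,\dots,\pm u_s\}$ with $v(\Delta)^T\Delta=\|\Delta\|_*$. Put $V(w)=\langle v(\Delta)\rangle_\cE$. Since $V$ is a convex combination of the vectors $\pm u_j$, we have $|V^Ty|\le\|y\|_*$ for every $y$. Differentiation gives
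\begin{equation}\label{e:div}
\nabla\Lambda=\langle\Delta\rangle_\cE-\langle\Delta\rangle_\cN,\qquad
\dv V=\langle\|\Delta\|_*\rangle_\cE-V^T\langle\Delta\rangle_\cE\ge0 .
\end{equation}

Let $g(t)=1/(1+e^{-t})$ and $\psi(t)=\int_{-T}^Tg(t+y)\,dy$. Because $0\le g'\le g\le1$, we have $0\le\psi'\le\psi\le2T$. Also $\psi'(t)=g(t+T)-g(t-T)$. Hence $\psi'\le1$ and $|\psi''|\le1$, and $\psi'\ge g(1)-g(0)>1/5$ on $[-T,T]$.

Define $F(w)=\psi(\Lambda(w))V(w)$. By \eqref{e:div} and $\psi\ge\psi'$,
\begin{align}
\dv F&=\psi(\Lambda)\dv V+\psi'(\Lambda)V^T\nabla\Lambda
\ge\psi'(\Lambda)\big(\dv V+V^T\nabla\Lambda\big)\nonumber\\
&=\psi'(\Lambda)\big(\langle\|\Delta\|_*\rangle_\cE-V^T\langle\Delta\rangle_\cN\big)
\ge\frac{\kappa}{10}\,1\{|\Lambda|\le T\}.\label{e:low}
\end{align}
On the other hand,
\begin{equation}\label{e:up}
E\{F(W)^TH^{-1}W\}\le2T\,E\|H^{-1}W\|_* .
\end{equation}
The field $F$ is smooth and has bounded derivatives. In case a), the left side of \eqref{e:up} equals $E\dv F(W)$ by Gaussian integration by parts \citep{Ste81}, and the result follows.

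In case b) we use approximate integration by parts, in the manner of \cite{CH06}. Put $M_i(w)=\langle\Delta_i^2\rangle_\cE+\langle\Delta_i^2\rangle_\cN$, so that $\sum_iM_i(w)\le2R^2$. The derivatives of $\Lambda$ and $V_i$ with respect to $w_i$ are cumulants under the two averages. They satisfy
\[
|\partial_i\Lambda|\le2M_i^{1/2},\quad|\partial_i^2\Lambda|\le M_i,\quad|V_i|\le\tau,\quad
|\partial_iV_i|\le\tau M_i^{1/2},\quad|\partial_i^2V_i|\le2\tau M_i .
\]
It follows that $|\partial_i^2F_i|\le CT\tau M_i$. Changing $w_i$ by $t$ multiplies each normalized weight, and hence $M_i$, by a factor between $e^{-c_0|t|/2}$ and $e^{c_0|t|/2}$.

Let $W^{(i)}$ be $W$ with its $i$th entry set to zero; it is independent of $W_i$. Expand $F_i$ to second order and $\partial_iF_i$ to first order about $W^{(i)}$. Since $EW_i=0$ and $EW_i^2=h_i$,
\[
\big|E\{W_iF_i(W)\}-h_iE\,\partial_iF_i(W)\big|
\le CT\tau\,E\big\{(|W_i|+|W_i|^3)e^{c_0|W_i|/2}\big\}\,EM_i(W^{(i)}).
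\]
The middle expectation is bounded, by \eqref{e:mgf}. Moreover,
\[
EM_i(W)\ge Ee^{-c_0|W_i|/2}\,EM_i(W^{(i)})\ge c\,EM_i(W^{(i)}).
\]
Dividing by $h_i\ge c_0$ and summing over $i$, we obtain
\[
\big|E\{F(W)^TH^{-1}W\}-E\dv F(W)\big|\le CT\tau R^2 .
\]
Together with \eqref{e:low} and \eqref{e:up}, this completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T:post}}

\begin{proof}
Until the last step, the prior has finite support, and all sets of parameters are understood to be intersected with that support.

\emph{Step 1: reduction to a near tie.} We generate the joint law of the parameter and the data as follows. Draw $Y$ from its marginal distribution. Given $Y$, for each model $\alpha$ with $w_\alpha>0$ draw a representative $\gamma_\alpha$ from $\Pi$ conditioned on the support $\alpha$. Draw $\alpha_0$ with probabilities $w_\alpha$. All these draws are independent given $Y$. Finally put $\gamma=\gamma_{\alpha_0}$.

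Call $\alpha$ \emph{heavy} if $w_\alpha\ge\omega$. Call a heavy model $\alpha$ \emph{exposed} if $\gamma_{\alpha'}\in\cE(\gamma_\alpha)$ for some other heavy $\alpha'$. By Proposition \ref{P:geom}, at most one heavy model is unexposed. Given $Y$ and the representatives, the probability that $\alpha_0$ is heavy and unexposed is therefore at most $w_{(1)}$. Among the $L$ most probable models, those that are not heavy have total probability at most $L\omega=\eta$. Hence
\[
E\sum_{l=2}^Lw_{(l)}\le\eta+P(\alpha_0\text{ is heavy and exposed}).
\]
Given $(Y,\gamma)$, a union bound over the heavy models $\alpha'\ne\alpha_0$ shows that $\alpha_0$ is exposed with probability at most $\Pi(\cE(\gamma))/\omega$. This is at most $\eta$ unless $\Pi(\cE(\gamma))>\eta\omega$. Let $\cE^*(\gamma)=\{\gamma'\in\cE(\gamma):\|\gamma'-\gamma\|_2\le R_*\}$. Lemma \ref{L:loc} now gives
\begin{equation}\label{e:tie}
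E\sum_{l=2}^Lw_{(l)}\le10\eta+\int P_\gamma(\Omega_\gamma)\,\pi(d\gamma),
\end{equation}
where
\[
\Omega_\gamma=\{\Pi(\cN(\gamma))\ge\omega/2,\ \Pi(\cE^*(\gamma))\ge\eta\omega/2\}.
\]

\emph{Step 2: the probability of a near tie.} Fix $\gamma$. We claim that
\begin{equation}\label{e:claim}
P_\gamma(\Omega_\gamma)\le C\big\{G\sqrt{\log(s+1)}/d(\gamma)+r_n\big\}.
\end{equation}
If $\gamma=0$, the event is empty. Otherwise put $\kappa_m=2^mc_2d(\gamma)$ for $m\ge0$. Since $B_s\le CG\sqrt{\log(s+1)}$, the claim is trivial unless $\kappa_0\ge2B_s$, which we assume. In particular $\kappa_0\ge1$. By \eqref{e:rival}, the set $\cE^*(\gamma)$ is the union of the sets
\[
\cE_m=\{\gamma'\in\cE^*(\gamma):\kappa_m\le\|U(\gamma'-\gamma)\|_{\alpha_0}<2\kappa_m\},\qquad m\ge0 .
\]
On $\Omega_\gamma$, some $m$ has $\Pi(\cE_m)\ge2^{-m-2}\eta\omega$. For that $m$,
\begin{equation}\label{e:window}
\Big|\log\frac{\Pi(\cE_m)}{\Pi(\cN(\gamma))}\Big|\le T_m:=2G+m+2 .
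\end{equation}

Put $\Delta=U(\gamma'-\gamma)$. The likelihood ratio of $\gamma'$ to $\gamma$ is $e^{\Delta^TW}$ times a deterministic positive factor. So the logarithm in \eqref{e:window} has the form $\Lambda(W)$ of Proposition \ref{P:anti}. We apply that proposition with $u_j=u_{\alpha_0,j}$ and $\kappa=\kappa_m$. On $\cE_m$ we have $\|\Delta\|_{\alpha_0}\ge\kappa_m$. On $\cN(\gamma)$ we have $\|\Delta\|_{\alpha_0}=\|\gamma'-\gamma\|_\infty\le B_s\le\kappa_m/2$. Lemma \ref{L:tail} with $x=\log(2s)$ gives $E\|H^{-1}W\|_{\alpha_0}\le C\sqrt{\log(s+1)}$. Summed over $m$, the leading terms contribute at most
\[
C\sqrt{\log(s+1)}\sum_{m\ge0}T_m/\kappa_m\le CG\sqrt{\log(s+1)}/d(\gamma).
\]
This proves \eqref{e:claim} for Gaussian responses.

For other responses we must also sum the terms $\varrho$. By \eqref{e:rival}, the definition of $R_*$, and $B_s\le\min(\kappa_m,C\sqrt\ell)$,
\[
\|\gamma'-\gamma\|_2\le C\sqrt K\min(\kappa_m,\sqrt\ell)\qquad\text{on }\cE_m\cup\cN(\gamma).
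\]
Thus $\|\Delta\|_\infty\le C\xi K\sqrt\ell\le Cr_n\le c_0/4$. Case b) of Proposition \ref{P:anti} applies with $R^2=CK\min(\kappa_m^2,\ell)$ and $\tau=\xi\sqrt K/c_1$.

Let $m_*$ be the first $m$ with $\kappa_m\ge\sqrt\ell$. Then $\min(\kappa_m,\ell/\kappa_m)\le2^{1-|m-m_*|}\sqrt\ell$. Since $\xi\ge n^{-1/2}$ and $r_n\le1$, we have $\ell\le n$, and so $m_*\le C\log n$. Also $G\le\log(nL)$. The additional contribution is therefore at most
\[
C\xi K^{3/2}\sum_{m\ge0}T_m\min(\kappa_m,\ell/\kappa_m)\le C\xi K^{3/2}\sqrt\ell\,(G+m_*)\le Cr_n .
\]
This proves \eqref{e:claim}. Together with \eqref{e:tie} and $P_\gamma(\Omega_\gamma)\le1$, it proves the theorem for finitely supported priors.

\emph{Step 3: general priors.} Choose measurable maps $S_k:\cB\to\cB$ with finite range that preserve supports and satisfy $S_k\beta\to\beta$ for every $\beta$. Apply the result to the image of $\pi$ under $S_k$. The right side converges by dominated convergence.

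Let $q_\alpha(y)$ be the joint density of $(\alpha_0,Y)$. The left side is the integral of the sum of the second to $L$th largest of the numbers $q_\alpha(y)$. By Scheff\'e's lemma and dominated convergence, each $q_\alpha$ converges in $L^1$ as $k\to\infty$. Sorting does not increase $\ell_1$ distances, so the left side converges as well.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}

\begin{proof}
We use the classical minimax argument of \cite{Wal50}. Any auxiliary randomization in $\cA$ is counted as part of the data; this does not change the posterior. All the distributions $P_\beta$ are equivalent to a fixed one, say $P_*$.

A randomized tuning rule is a family of functions $\phi_\alpha\ge0$ of the data such that $\sum_\alpha\phi_\alpha=1$ and $\phi_\alpha=0$ when $\alpha\notin\cA$. These families form a convex set $\Phi$ that is weak-$*$ compact in a finite product of copies of $L^\infty(P_*)$. For each $\beta$, the map
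\[
\phi\mapsto D_\beta(\phi)=E_\beta\phi_{\supp(\beta)}-P_\beta(\alpha_0\in\cA)+C\varepsilon_n(\beta)
\]
is affine and weak-$*$ continuous.

Let $\cB_0\subset\cB$ be finite. The vectors $(D_\beta(\phi))_{\beta\in\cB_0}$, $\phi\in\Phi$, form a compact convex set. Suppose that this set misses the nonnegative orthant. A separating hyperplane then gives a prior $\pi$ on $\cB_0$ with $\int D_\beta(\phi)\,\pi(d\beta)<0$ for every $\phi$. But by \eqref{e:proxy} and Theorem \ref{T:post}, this integral is nonnegative for the rule $\widehat\alpha_\pi$, a contradiction.

Hence the closed sets $\{\phi\in\Phi:D_\beta(\phi)\ge0\}$, $\beta\in\cB$, have the finite intersection property. By compactness they have a common point, which is the required rule.
\end{proof}

\subsection{Proof of Theorem \ref{T:lower}}

\begin{proof}
The construction uses random coding with threshold decoding \citep{Sha57} and the converse argument of \cite{VH94}. In this proof $\Phi$ denotes the standard normal distribution function. For part b), choose $s\to\infty$ with $\log s=o(\log n)$ and $d:=(\log s)^{3/2}\ge d_n$. In both parts we then have $sd\le n^{1/10}$ and $\sqrt{\log s}=o(d)$.

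\emph{Step 1: a random design.} Form $s$ blocks of $m=\lfloor n/s\rfloor$ rows, and let any remaining rows be zero. To each block assign $q$ columns, where $q$ is chosen below. These columns vanish outside the block and have independent entries $\pm\sqrt{n/m}$, with equal probabilities, inside it. Thus $p=sq$. The true model takes one column uniformly at random from each block, with coefficient $d/\sqrt n$. The nonzero linear predictors are $\pm\theta$, where $\theta=d/\sqrt m\to0$. So the parameter lies in $\cB$ with $K=s$. Unless stated otherwise, probabilities are over the design, the parameter and the data.

Let $\bar f=(f_\theta+f_{-\theta})/2$. For a column with signs $\epsilon_i$ in its block, define its score
\[
\iota=\sum_i\log\frac{f_{\epsilon_i\theta}(Y_i)}{\bar f(Y_i)}=\sum_i(\epsilon_iZ_i-\log\cosh Z_i),\qquad
Z_i=\theta Y_i-\frac{b(\theta)-b(-\theta)}2 .
\]
The scores $\iota_1,\dots,\iota_s$ of the true columns are independent, with a common distribution function $F$. Each is a sum of $m$ independent and identically distributed terms. The variables $Z_i/\theta=Y_i-b'(0)+O(\theta)$ have bounded moments of every order. So each term has mean $\{1/2+o(1)\}\theta^2b''(0)$, variance $\{1+o(1)\}\theta^2b''(0)$, and third absolute central moment $O(\theta^3)$. Hence $\iota_1$ has mean $M\asymp d^2$ and standard deviation $\sigma\asymp d$. By the Berry--Esseen theorem,
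\begin{equation}\label{e:be}
\sup_t|F(t)-\Phi((t-M)/\sigma)|\le Cm^{-1/2}=o\{1/(sd)\}.
\end{equation}

Define $B$ by $\Phi(-B)=1/s$. Then $B\asymp\sqrt{\log s}$ and $\Phi'(B)\asymp B/s$. Take $q=\lceil e^{M-\sigma B}\rceil$ and $t_0=\log q$. Then $t_0=M-\sigma B+o(1)$ and $\log p\asymp d^2$. If $x\ge1$ and $xB/d$ is bounded, the normal density changes by at most a constant factor within distance $O(x/\sigma)$ of $-B$. So \eqref{e:be} gives
\begin{equation}\label{e:F}
F(t_0\pm x)\asymp\frac1s,\qquad F(t+x)-F(t)\asymp\frac{xB}{sd}\quad\text{for }t_0-2x\le t\le t_0 .
\end{equation}

Columns from different blocks are orthogonal. By Hoeffding's inequality, all off-diagonal entries of $U^TU$ are at most $1/(4s)$ in absolute value, except with probability at most $p^2e^{-m/(32s^2)}\le e^{-\sqrt n}$. By Gershgorin's theorem, Condition \ref{C2} then holds with $c_1=1/2$. Also $\max|x_{ij}|\le\sqrt{2s}$. Taking $c_*\le1$, we have $\log L\le d+\log n$ in both parts. Hence $r_n\le Cs^2(d+\log n)^2/\sqrt n=o(1/d)$.

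\emph{Step 2: a bound for every estimator.} Fix the design and a block. Let $\phi_j$ be the conditional probability, given the data, that the estimator selects exactly the column $j$ from this block. Then $\sum_j\phi_j\le1$. Let $\iota(j)$ be the score of that column. Let $\bar E$ denote expectation when the responses in the block are independent with density $\bar f$ and the other blocks keep their law. The probability that the estimator is correct and the true column of this block has score at most $t_0-x$ is at most
\[
\frac1q\sum_j\bar E\big[\phi_je^{\iota(j)}1\{\iota(j)\le t_0-x\}\big]\le e^{-x}.
\]
Summing over the blocks shows that every estimator, even one that depends on the design, satisfies
\begin{equation}\label{e:conv}
P(\widehat\alpha=\alpha_0)\le P\big(\min_l\iota_l>t_0-x\big)+se^{-x}.
\end{equation}

\emph{Step 3: the procedure.} Fix $x'>x$ and an integer $k\ge1$. List every model with one column per block in which all scores exceed $t_0-x'$ and at most $k$ scores are at most $t_0+x$. Let $\cA$ be this list if it has between $1$ and $L$ members, and an arbitrary single model otherwise.

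A false column is independent of $Y$, so its score satisfies $Ee^\iota=1$ and $P(\iota>t)\le e^{-t}$. By Markov's inequality, with probability at least $1-2se^{-x}$, no false column has a score above $t_0+x$ and at most $e^{x+x'}$ false columns have scores above $t_0-x'$. In that case each listed model contains at most $k$ false columns, and these determine the model. So if $(1+e^{x+x'})^k\le L$, then
\begin{equation}\label{e:cov}
P(\alpha_0\in\cA)\ge P\big(\min_l\iota_l>t_0-x',\ \#\{l:\iota_l\le t_0+x\}\le k\big)-2se^{-x}.
\end{equation}

\emph{Step 4: part a).} Take $k=1$, $x=(\log L)/4$ and $x'=2x$. The size requirement holds, $xB/d\asymp z_n$, and $se^{-x}\le s(sd)^{-3}=o(z_n)$. Put
\[
a=F(t_0-x)-F(t_0-2x),\qquad a'=F(t_0+x)-F(t_0-x).
\]
The event on the right of \eqref{e:cov} occurs, and that in \eqref{e:conv} does not, when one true score is in $(t_0-2x,t_0-x]$ and all the others exceed $t_0+x$. The reverse can happen only if two true scores are in $(t_0-x,t_0+x]$. By \eqref{e:F},
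\[
P(\alpha_0\in\cA)-P(\widehat\alpha=\alpha_0)\ge sa\{1-F(t_0+x)\}^{s-1}-(sa')^2-3se^{-x}\ge cz_n-Cz_n^2-o(z_n).
\]
If $c_*$ is small enough, this is at least $cz_n/2$. Apply it to the Bayes estimator for each design. The designs that violate Condition \ref{C2} have probability $o(z_n)$. So for some design satisfying that condition, the Bayes estimator has average regret at least $cz_n/3$. Every estimator then has at least this average regret, and hence at least this regret at some parameter.

\emph{Step 5: part b).} Take $x=2\log s$ and $x'=kx$, where $k\to\infty$ so slowly that $k^2\log s=o(\log n)$. The size requirement holds with $L=n$, and $xB/d\asymp1$. For $y\ge0$ we have $\Phi(-B-y)\le e^{-By}\Phi(-B)$. Thus \eqref{e:be} gives $sF(t_0-x')\le e^{-ck}+o(1)$. By \eqref{e:cov}, \eqref{e:F} and Markov's inequality,
\[
\delta_n:=P(\alpha_0\notin\cA)\le sF(t_0-x')+sF(t_0+x)/k+2/s\to0 .
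\]
By \eqref{e:conv} and \eqref{e:F}, every estimator has success probability at most $(1-c/s)^s+1/s\le1-c'$, for a constant $c'>0$.

It follows that, with probability at least $c'/2$, the design has Bayes error at least $c'/2$. With probability tending to one, it satisfies Condition \ref{C2} and the prior average of $P_\beta(\alpha_0\notin\cA)$ is at most $\delta_n^{1/2}$. Fix a design with all three properties. Let $\cB_n$ consist of the parameters in the support of the prior with $P_\beta(\alpha_0\notin\cA)\le\delta_n^{1/4}$. This set has prior probability at least $1-\delta_n^{1/4}$. So every estimator errs with probability at least $c'/2-\delta_n^{1/4}$ at some point of $\cB_n$.
\end{proof}

\end{document}
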